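# Deep Neural Collapse and Low-Rank Bias Without Spectral Constraints: A Sharp Criterion for $L^2$-Regularized Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Zangrando et al. showed that zero within-class variability (DNC1) minimizes the representation cost of a deep network when one layer is unregularized and the features obey singular-value and rank constraints. They also bounded the distance of stationary weights from rank $K$ by a multiple of $\mathrm{TCV}/\lambda$, where TCV is the total cluster variation and $\lambda$ the weight decay. We remove the constraints and, at global minimizers, the factor $1/\lambda$. First, we bound the sum over layers of the squared distances from rank $K$, with constants independent of $\lambda$, depth, widths, activations and loss. Second, with weight decay on every layer, we characterize the datasets with linearly independent class means on which every global minimizer of every model satisfies DNC1. The within-class noise must be orthogonal to the class means, and an operator-norm noise ratio must be below one. Third, for arbitrary data and one unregularized layer, we prove that DNC1 remains optimal when both constraints are deleted. An arbitrarily small variance penalty on that layer then collapses all minimizers, with a linear rate for near-minimizers. As an application, we obtain approximate collapse and low rank for end-to-end training on high-dimensional Gaussian mixtures.

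## 1 Introduction

Classifiers trained with weight decay tend to have weight matrices that are close to low rank. For homogeneous networks, averages of stable ranks have been bounded by Timor et al. (2023) and Kuzborskij & Abbasi-Yadkori (2025). For general smooth networks, Zangrando et al. (2024, Theorem 3.5) bound the distance of a stationary weight matrix from rank $K$ by $\mathrm{TCV}/\lambda$ times a third derivative of the loss. This bound deteriorates as $\lambda\to0$, and the TCV is a trace, so it grows with the dimension of the noise.

The features of such classifiers also cluster by class, both in the last layer (Papyan et al., 2020) and in earlier ones (Rangamani et al., 2023). Most optimality results for this *deep neural collapse* treat one layer of features as free variables. With ReLU, they cover two layers (Tirer & Bruna, 2022) or two classes (Súkeník et al., 2023). For many classes and layers, Súkeník et al. (2024) show that the orthogonal geometry of the class means is no longer optimal; see also Garrod et al. (2026). For the variability itself, Súkeník et al. (2024) prove exact collapse in the last layer, and approximate collapse in the other layers for a smoothed ReLU.

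Results that take the data into account rely on special architectures. These include sums of parallel ReLU branches with whitened data or batch normalization (Ergen & Pilanci, 2021), shallow networks (Hong & Ling, 2024; Wu & Mondelli, 2025), linear final layers (Jacot et al., 2025), and residual networks of diverging depth (Súkeník et al., 2025).

Our starting point is Theorem 4.2 of Zangrando et al. (2024). It concerns interpolating pyramidal networks with homeomorphic activations, in which a wide layer is followed by an unregularized one. DNC1 is shown to be optimal under two constraints that training does not impose. Constraint (II) bounds the leading singular values of each feature matrix by those of the next pre-activation. Constraint (III) requires every pre-activation to have rank at least $K$, which excludes the kind of low-rank competitor found by Súkeník et al. (2024).

### 1.1 Main Contributions

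The following results allow any depth and widths, arbitrary activations and losses, residual connections, and any $\lambda>0$. They also cover minimum-norm interpolation.

- In Section 3 we bound the distance from rank $K$ of all the layers that follow a given representation (Theorem 3.2). At global minimizers the constants depend only on two geometric parameters of that representation.
- In Section 4.1 we give a necessary and sufficient condition on the data for exact DNC1 at all global minimizers of all models, with every layer regularized (Theorem 4.1).
- In Section 4.2 we delete constraints (II) and (III) in the setting of Zangrando et al. (Theorem 4.2). We also make the approximate collapse of Súkeník et al. (2024) exact for differentiable sign-preserving activations (Theorem 4.3).

The proofs replace each class by one of its members. Súkeník et al. (2024) used this substitution on free features to prove last-layer collapse. Our additions are to realize it by a change of weights, to randomize the representatives so that the change in weight decay can be computed, and to prune the later layers. The pruning step is the usual representer argument, as in Jacot et al. (2022).

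Section 2 fixes notation, and Section 5 treats Gaussian mixtures and sharpness. Complete proofs are in the appendices.

## 2 Setting and Preliminaries

The data $X=[x_1,\dots,x_N]\in\mathbb R^{d\times N}$ are split into nonempty classes $\mathcal C_1,\dots,\mathcal C_K$. Let $N_k=|\mathcal C_k|$ and $\pi_k=N_k/N$. We write $k(i)$ for the class of $i$ and $Y\in\mathbb R^{K\times N}$ for the one-hot label matrix. The network is

$$
z^0=x,\qquad a^l=W_lz^{l-1}+b_l,\qquad z^l=\sigma_l(a^l)\quad\text{or}\quad z^l=z^{l-1}+\sigma_l(a^l),\qquad l=1,\dots,L .
$$

We call layer $l$ *feedforward* in the first case and *residual* in the second. Each bias is either trained or absent. The $\sigma_l:\mathbb R\to\mathbb R$ are arbitrary functions acting entrywise. The matrices $A^l,Z^l\in\mathbb R^{n_l\times N}$ collect the pre-activations and features of the data.

We use $\|\cdot\|$ for the Euclidean and Frobenius norms and $\|\cdot\|_2$ for the operator norm. The pseudoinverse of $B$ is $B^+$. The training objective is

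$$
\mathcal L_\lambda(\Theta)=\mathcal L_0(\Theta)+\lambda\sum_{l=1}^L\big(\|W_l\|^2+\|b_l\|^2\big),\qquad 
\mathcal L_0(\Theta)=\frac1N\sum_{i=1}^N\ell\big(z_i^L,k(i)\big), \tag{1}
$$

where $\lambda>0$ and $\ell$ is any function with values in $\mathbb R\cup\{+\infty\}$. A loss that equals $0$ at the target and $+\infty$ elsewhere gives the representation cost. We assume that every objective has a finite infimum, and we set $\Delta(\Theta)=\mathcal L_\lambda(\Theta)-\inf\mathcal L_\lambda$.

For a matrix $Z=[z_1,\dots,z_N]$ with class means $\bar z_k$, and for a weight matrix $W$, define

$$
\mathrm{Var}_k(Z)=\frac1{N_k}\sum_{i\in\mathcal C_k}\|z_i-\bar z_k\|^2,\qquad 
\mathrm{WCSS}(Z)=\sum_k\pi_k\mathrm{Var}_k(Z),\qquad 
d_K(W)=\min_{\operatorname{rank}B\le K}\|W-B\| .
$$

The total cluster variation $\mathrm{TCV}_{K,l}$ of Zangrando et al. is a minimum over partitions, and it is at most $\mathrm{WCSS}(Z^l)$. Layer $l$ satisfies **DNC1** if $\mathrm{WCSS}(Z^l)=0$. If one layer satisfies DNC1, so do all later layers.

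A *selection* is a tuple $s=(s_1,\dots,s_K)$ with $s_k\in\mathcal C_k$. We write $Z_s=[z_{s_1},\dots,z_{s_K}]$. A *coupling* is a probability law on selections under which each $s_k$ is uniform on $\mathcal C_k$.

## 3 Low-Rank Bias Uniformly in the Weight Decay

### 3.1 Tilt and Noise Ratio of a Representation

Fix a feedforward layer $p$ and write $A^p=VH$. If the layer has no bias, then $V=W_p$ and $H=Z^{p-1}$. Otherwise $V=[W_p,b_p]$, and $H$ is $Z^{p-1}$ with a row of ones appended. Decompose

$$H=MY+E,$$

where the columns of $M$ are the class means. Let $\Sigma_k$ be the covariance of class $k$, and let $\Sigma=\sum_k\pi_k\Sigma_k=EE^\top/N$.

We call $H$ *admissible* if the rows of $Y$ lie in its row space. This holds, for instance, when $H$ has full column rank. In the admissible case, $U=YH^+$ satisfies

$$UH=Y,\qquad UM=I_K,\qquad UE=0. \tag{2}$$

Let $S=U^+U$ be the orthogonal projector onto the $K$-dimensional row space of $U$.

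**Definition 3.1 (Tilt and noise ratio).** For admissible $H$, set

$$
\eta=\|(I-S)MU\|_2,\qquad 
\tau=\min_{\nu\text{ coupling}}\|T_\nu\|_2,\qquad\text{where }\ T_\nu=\mathbb E_{s\sim\nu}\big[E_sUU^\top E_s^\top\big].
$$

The *tilt* $\eta$ is the tangent of the largest principal angle between the span of the class means and the row space of $U$. The *noise ratio* $\tau$ compares the noise with the margins of $U$. If $u_k$ is the $k$-th row of $U$, the independent coupling gives

$$\tau\le\Big\|\sum_k\|u_k\|^2\,\Sigma_k\Big\|_2. \tag{3}$$

Thus the noise enters through an operator norm rather than a trace.

### 3.2 Small Tilt Yields Low Rank in All Later Layers

**Theorem 3.2 (Low-rank bias and collapse, uniformly in $\lambda$).** Let $\mathcal L_\lambda(\Theta)<\infty$, and let $p$ be a feedforward layer whose input $H$ is admissible. Then

$$\sum_{l>p}d_K(W_l)^2\le\big(\eta+\eta^2+(\tau-1)_+\big)\|V\|^2+\frac{\Delta(\Theta)}\lambda. \tag{4}$$

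If $\tau<1$, then also

$$\frac{1-\tau}2\,\|V(I-S)\|^2+\sum_{l>p}d_K(W_l)^2\le\frac{2\eta^2}{1-\tau}\,\|V\|^2+\frac{\Delta(\Theta)}\lambda. \tag{5}$$

The first term in (5) controls layer $p$ itself:

$$d_K(W_p)\le\|V(I-S)\|,\qquad \mathrm{WCSS}(A^p)\le\|\Sigma\|_2\,\|V(I-S)\|^2. \tag{6}$$

*Proof (sketch).* The matrix $VH_sU$ sends all of class $k$ to the pre-activation of sample $s_k$. For a random selection the expected data loss is unchanged, and the expected squared norm of this matrix is explicit. The later layers now see only $K$ points and can be pruned to rank $K$. See Appendix B. ∎

In particular, at a global minimizer with $\tau<1$,

$$\Big(\sum_{l\ge p}d_K(W_l)^2\Big)^{1/2}\le\frac{2\eta}{1-\tau}\,\|V\|. \tag{7}$$

The left side is summed over the remaining depth, and no derivative or Lipschitz constant appears on the right. Proposition 5.3 shows that the linear dependence on $\eta$ is optimal.

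The variability of later layers is controlled through (6). If the map $a^p\mapsto z^l$ is $\Lambda$-Lipschitz, then $\mathrm{WCSS}(Z^l)\le\Lambda^2\,\mathrm{WCSS}(A^p)$, because a variance is half the mean squared pairwise distance.

## 4 Vanishing TCV Without Spectral Constraints

### 4.1 End-to-End Training: An Exact Criterion

For $p=1$, the matrices $H,M,E$ depend only on the data and on whether the first layer has a bias. We fix that choice.

**Theorem 4.1 (Datasets that force DNC1).** Suppose that $M$ has rank $K$. The following are equivalent.

1. $M^\top E=0$ (which makes $H$ admissible) and $\tau<1$.
2. For every network with a feedforward first layer, every loss and every $\lambda>0$, every global minimizer of (1) satisfies DNC1 at all layers $l=1,\dots,L$.

When they hold, every global minimizer has $\operatorname{rank}W_l\le K$ for all $l$, and every $\Theta$ with finite objective satisfies

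$$
\mathrm{WCSS}(A^1)\le\frac{2\|\Sigma\|_2\,\Delta(\Theta)}{\lambda(1-\tau)},\qquad 
\sum_{l=1}^Ld_K(W_l)^2\le\frac{2\Delta(\Theta)}{\lambda(1-\tau)}. \tag{8}
$$

*Proof (sketch).* Orthogonality gives $\eta=0$, so sufficiency follows from Theorem 3.2. A linear loss shows that orthogonality is necessary. If $\tau\ge1$, a dual solution of the minimization defining $\tau$ yields a loss with a non-collapsed minimizer. See Appendix C.1. ∎

The criterion does not require the input TCV to be small, as two examples show.

- **Orthogonal noise.** Let the class means of $X$ be orthogonal with norm $r$. Let the noise be orthogonal to them, with $\Sigma_k\preceq\omega^2I$. With or without a bias, $UU^\top=(M^\top M)^{-1}\preceq r^{-2}I$, so (3) gives $\tau\le K\omega^2/r^2$. Collapse is therefore exact whenever $K\omega^2<r^2$, for all $d$ and $N$. Meanwhile $\mathrm{WCSS}(X)$ can be as large as $(d-K)\omega^2$.
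- **Orthonormal inputs.** Let $X^\top X=I_N$, with arbitrary labels and a first-layer bias. Then $M^\top E=0$ and $M^\top M=\operatorname{diag}(1/N_k)+\mathbf 1\mathbf 1^\top$, so $\|u_k\|^2=N_k-N_k^2/(N+1)$. The matrices $N_k\Sigma_k$ are projectors onto mutually orthogonal subspaces. Hence $\tau\le1-\min_kN_k/(N+1)<1$.

### 4.2 Arbitrary Data: One Unregularized Layer

We now turn to the setting of Zangrando et al. Freeze the layers before $p$, where $p<L$, and assume that $Z^{p-1}$ has full column rank. Let layer $p$ be feedforward, or residual with $\sigma_p$ onto $\mathbb R$. For $\mu\ge0$ and $\alpha\in[0,1]$, consider

$$
\mathcal J(\Theta)=\mathcal L_0(\Theta)+\lambda\sum_{l>p}\big(\|W_l\|^2+\|b_l\|^2\big)+\mu\Big(\frac1N\|Z^p\|^2-\alpha\|\bar z^p\|^2\Big), \tag{9}
$$

where $\bar z^p$ is the mean of all $N$ features. The last term does not use the labels. It is the usual feature penalty when $\alpha=0$, and the total variance when $\alpha=1$.

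Take $p=2$, $\mu=0$, $\lambda=1/2$, no biases and the interpolation loss. Then (9) is the representation cost of Zangrando et al., with constraints (II) and (III) deleted. Their representability constraint (I) holds automatically in weight space.

**Theorem 4.2 (DNC1 is optimal without constraints).** For every $\Theta$ with $\mathcal J(\Theta)<\infty$, there is a $\widehat\Theta$ that satisfies DNC1 at all layers $l\ge p$, has $\operatorname{rank}\widehat W_l\le K$ for all $l>p$, and obeys

$$\mathcal J(\widehat\Theta)\le\mathcal J(\Theta)-\mu\alpha\sum_k\pi_k^2\,\mathrm{Var}_k(Z^p)-\lambda\sum_{l>p}d_K(W_l)^2. \tag{10}$$

Consequently:

1. Restricting to networks with DNC1 at all layers $l\ge p$ does not change $\inf\mathcal J$.
2. Every global minimizer has $\operatorname{rank}W_l\le K$ for all $l>p$.
3. If $\mu\alpha>0$, every global minimizer satisfies DNC1 at all layers $l\ge p$. More generally,
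$$\mathrm{WCSS}(Z^p)\le\frac{\mathcal J(\Theta)-\inf\mathcal J}{\mu\alpha\min_k\pi_k}.$$

*Proof (sketch).* Choose the representatives independently and prune. The expected mean square of the features is unchanged, while the expected square of their mean increases. See Appendix C.2. ∎

For $\mu=0$ nothing fixes the scale of $Z^p$, and the infimum may not be attained. Inequality (10) then applies to minimizing sequences.

The inequality also gives a rate of stability. Let $\Theta_0$ minimize $\mathcal J$, and let $\Theta_\delta$ minimize $\mathcal J+\delta\phi$ for some $\phi\ge0$, such as $\phi=\|W_p\|^2$. Then $\mathcal J(\Theta_\delta)-\inf\mathcal J\le\delta\phi(\Theta_0)$, so both subtracted terms in (10) are $O(\delta)$ at $\Theta_\delta$. The corresponding statement of Zangrando et al. (2024, Theorem 4.6) is a $\Gamma$-limit with no rate.

The borderline case $\alpha=0$ needs a further argument. With $\sigma_p$ the identity, it is the deep unconstrained features model.

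**Theorem 4.3 (The plain feature penalty).** Let $\mu>0$ and $\alpha=0$, let all layers $l\ge p$ be feedforward, and let $\Theta$ be a global minimizer of $\mathcal J$. If $\sigma_p(\mathbb R)$ is open, then $z^p_i=\pm z^p_j$ whenever $k(i)=k(j)$. Moreover, DNC1 holds at all layers $l\ge p$ in each of the following cases.

- **(a)** $\sigma_p$ is the ReLU.
- **(b)** $\sigma_p(\mathbb R)$ is open and layer $p+1$ has a bias.
- **(c)** $\sigma_p(\mathbb R)$ is open and contains $0$, the layers after $p$ have no biases, and $\sigma_L$ is the identity. For $p<l<L$, the activation $\sigma_l$ is differentiable and $t\mapsto t\sigma_l(t)$ does not change sign. The loss is either real-valued, convex and differentiable, or the interpolation constraint $Z^L=\beta Y$ with $\beta\neq0$.

*Proof (sketch).* Every selection gives another minimizer with the same later weights. We subtract the optimality conditions of two selections that differ in one class. See Appendix C.3. ∎

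Case (c) covers the differentiable homeomorphisms fixing $0$ that Zangrando et al. allow, since a final homeomorphism only changes $\beta$. It also covers GELU, SiLU, and every nonnegative differentiable smoothing of the ReLU that vanishes on the negative axis. For the bias-free ReLU model with *signed* free features, we obtain collapse only up to sign.

## 5 Gaussian Mixtures and Sharpness

Zangrando et al. test their rank bound on Gaussian mixtures. In high dimension, such data satisfy the criterion of Theorem 4.1 approximately.

**Corollary 5.1 (End-to-end training on Gaussian mixtures).** Let $x_i=m_{k(i)}+\omega\xi_i$, with $\omega>0$, independent $\xi_i\sim\mathcal N(0,I_d)$, and $n\ge2$ samples per class. Set

$$\gamma=\min\Big\{1,\ \frac{n\,s_{\min}([m_1,\dots,m_K])^2}{\omega^2d}\Big\},$$

where $s_{\min}$ is the least singular value, and assume $\sqrt{N/d}\le\gamma/50$. With probability at least $1-5e^{-N/2}$, the following holds simultaneously for all networks with a feedforward first layer, all losses and all $\lambda>0$. Every global minimizer of (1) satisfies

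$$
\sum_{l=1}^Ld_K(W_l)^2\le\frac{900N}{\gamma^2d}\big(\|W_1\|^2+\|b_1\|^2\big),\qquad 
\mathrm{WCSS}(A^1)\le\frac{1600N}{\gamma^2d}\cdot\frac1K\sum_k\|\bar a^1_k\|^2 .
$$

The proof is in Appendix D.1. One can have $\gamma=1$ while the noise energy $\omega^2d$ is $n$ times the squared norm of the means.

The necessity proof of Theorem 4.1 uses a specially built loss. The threshold $\tau=1$ also appears with ordinary losses.

**Example 5.2 (A transition at $\tau=1$).** Let class $k$ consist of the two points $e_k\pm a\,e_{K+k}\in\mathbb R^{2K}$, with $a>0$. Then $\eta=0$ and $\tau=a^2$. Let the first two layers be feedforward and bias-free, with $\sigma_1$ odd and injective and $\sigma_2$ even. The loss is arbitrary.

For $a<1$, all global minimizers satisfy DNC1. For $a>1$, no global minimizer with $W_1\ne0$ satisfies DNC1 at layer 1. Indeed, DNC1 forces $W_1=[B,0]$, and $[0,B/a]$ produces the same $Z^2$ with a smaller norm.

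**Proposition 5.3 (The order in $\eta$ is optimal).** For every $\eta\in(0,1]$ and $a\in(0,\eta/4]$, there are data with tilt $\eta$ and $\tau=\mathrm{WCSS}(X)=a^2$, and a model whose unique global minimizer satisfies $d_K(W_1)\ge\eta\|W_1\|/3$.

The proof is in Appendix D.2. Letting $a\to0$ shows that, in this generality, the tilt in (7) cannot be replaced by a function of the TCV that tends to zero with it.

## 6 Conclusions

The optimality of DNC1, and the low rank that comes with it, need no spectral constraints, pyramidal widths or invertible activations. When every layer is regularized, two parameters of the data, the tilt and the noise ratio, decide whether collapse is forced for all models.

Our results concern global and near-global minimizers. They do not replace the bound of Zangrando et al. at arbitrary stationary points, and they do not address training dynamics or the geometry of the class means. Two questions remain open: extending Theorem 3.2 to representations that do not linearly interpolate the labels, and removing the remaining sign ambiguity in Theorem 4.3.

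## A Auxiliary Results

**Lemma A.1 (Selection and pruning).** Let $\mathcal L_0(\Theta)<\infty$. Suppose that, for each selection $s$, the parameters of layer $p$ can be changed so that its output becomes $Z^p_sY$, and call the result $\Theta^s$. Let $\Pi_l^s$ be the orthogonal projector onto the column space of $Z_s^{l-1}$. Obtain $\widehat\Theta^s$ from $\Theta^s$ by replacing $W_l$ with $W_l\Pi^s_l$ for all $l>p$. Then:

1. Both $\Theta^s$ and $\widehat\Theta^s$ have features $Z^l_sY$ at every layer $l\ge p$.
2. For every coupling, $\mathbb E\,\mathcal L_0(\Theta^s)=\mathbb E\,\mathcal L_0(\widehat\Theta^s)=\mathcal L_0(\Theta)$.
3. The matrix $W_l\Pi_l^s$ has rank at most $K$, and $\|W_l\Pi^s_l\|^2\le\|W_l\|^2-d_K(W_l)^2$.

*Proof.* Layers act column by column, and $\Pi^s_lZ_s^{l-1}=Z_s^{l-1}$. Induction on $l$ gives claim 1.

Both networks therefore have data loss $\sum_k\pi_k\ell(z^L_{s_k},k)$. Each $s_k$ is uniform on $\mathcal C_k$, which gives claim 2.

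Finally, $\operatorname{rank}\Pi_l^s\le K$, so $\|W_l\|^2-\|W_l\Pi_l^s\|^2=\|W_l-W_l\Pi_l^s\|^2\ge d_K(W_l)^2$. ∎

**Lemma A.2 (Tilt and the angle between means and noise).** Let $P$ be the orthogonal projector onto the column space of $E$. Suppose that $M$ has rank $K$ and that $\|PMy\|\le\theta\|My\|$ for all $y$, where $\theta<1$. Then $H$ is admissible, and

$$\eta\le\frac{\theta}{\sqrt{1-\theta^2}},\qquad \|U\|_2^{-2}\ge(1-\theta^2)\,s_{\min}(M)^2 .$$

If $M^\top E=0$, then $U=M^+$, $MU=S$ and $\eta=0$.

*Proof.* Put $M_0=(I-P)M$. Then $\|M_0y\|^2\ge(1-\theta^2)\|My\|^2$, so $M_0$ has rank $K$. Since $M_0^+=M_0^+(I-P)$ and $(I-P)H=M_0Y$, we have $M_0^+H=Y$. Thus $H$ is admissible.

The rows of $M_0^+$ lie in the column space of $H$, so $M_0^+=M_0^+HH^+=U$. This gives the bound on $\|U\|_2$. It also gives $S=M_0U$ and $(I-S)MU=PMU$. For every $x$,

$$\|PMUx\|\le\frac{\theta}{\sqrt{1-\theta^2}}\|M_0Ux\|\le\frac{\theta}{\sqrt{1-\theta^2}}\|x\| .$$

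If $M^\top E=0$, take $\theta=0$, so that $M_0=M$. ∎

**Lemma A.3 (Davidson & Szarek, 2001, Theorem II.13).** Let $G$ be a $q\times r$ matrix with independent standard Gaussian entries, where $q\ge r$, and let $t>0$. Each of the events $\|G\|_2>\sqrt q+\sqrt r+t$ and $s_{\min}(G)<\sqrt q-\sqrt r-t$ has probability at most $e^{-t^2/2}$.

## B Proof of Theorem 3.2

Write $u=\|VS\|$ and $v=\|V(I-S)\|$, so that $\|V\|^2=u^2+v^2$. From (2) and $S=U^+U$ we get $SMU=S$ and $SE=0$. Hence

$$VMU=VS+V(I-S)\cdot(I-S)MU,\qquad\text{so}\qquad u-\eta v\le\|VMU\|\le u+\eta v. \tag{11}$$

Let $\nu$ be a coupling that attains $\tau$. Since $SE=0$, we have $T_\nu=(I-S)T_\nu(I-S)$, and therefore $T_\nu\preceq\tau(I-S)$.

For a selection $s$, put $V^s=VH_sU$. Then $V^sH=A^p_sY$. Layer $p$ is feedforward, so with weights $V^s$ its output is $Z_s^pY$, and Lemma A.1 applies. We have $H_s=M+E_s$ and $\mathbb E_\nu E_s=0$, so

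$$\mathbb E_\nu\|V^s\|^2=\|VMU\|^2+\operatorname{tr}(VT_\nu V^\top)\le(u+\eta v)^2+\tau v^2 .$$

The layers before $p$ and the biases after $p$ are unchanged. By Lemma A.1,

$$\inf\mathcal L_\lambda\le\mathbb E_\nu\,\mathcal L_\lambda(\widehat\Theta^s)\le\mathcal L_\lambda(\Theta)+\lambda\Big((u+\eta v)^2+\tau v^2-u^2-v^2-\sum_{l>p}d_K(W_l)^2\Big).$$

Rearranging gives

$$(1-\tau)v^2+\sum_{l>p}d_K(W_l)^2\le2\eta uv+\eta^2v^2+\frac{\Delta(\Theta)}{\lambda}. \tag{12}$$

Inequality (4) follows from (12), because $2uv\le\|V\|^2$ and $v^2\le\|V\|^2$. If $\tau<1$, then

$$2\eta uv\le\frac{1-\tau}2v^2+\frac{2\eta^2}{1-\tau}u^2,\qquad \eta^2v^2\le\frac{2\eta^2}{1-\tau}v^2 .$$

Inserting these in (12) gives (5).

For (6), note that $W_p$ consists of columns of $V$ and that $VS$ has rank at most $K$. Hence $d_K(W_p)\le d_K(V)\le v$. Also

$$\mathrm{WCSS}(A^p)=\frac1N\|VE\|^2=\frac1N\|V(I-S)E\|^2\le\|\Sigma\|_2\,v^2. \qquad ∎$$

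## C Global Minima and DNC1

### C.1 Proof of Theorem 4.1

**Sufficiency.** By Lemma A.2, $\eta=0$. Then (5) and (6), with $p=1$, give (8). At a global minimizer $\Delta=0$. So all weight matrices have rank at most $K$, and $A^1$ is constant on classes. All the $Z^l$ with $l\ge1$ are then constant on classes.

**Necessity of $M^\top E=0$.** In this step and the next, take $L=1$, $\sigma_1$ the identity and $\lambda=1$. DNC1 then means $VE=0$.

Take $n_1=K$ and $\ell(a,k)=-2a_k/\pi_k$. The objective is $\|V\|^2-2\operatorname{tr}(VM)$, and its minimizer is $V=M^\top$. So statement 2 forces $M^\top E=0$.

**Necessity of $\tau<1$.** Assume $M^\top E=0$ and $\tau\ge1$. By Lemma A.2, $MU=S$ and $SM=M$. Let $\mathcal D$ be the set of positive semidefinite matrices $\rho$ with $\operatorname{tr}\rho=1$ and $\rho S=0$. This set is nonempty because $E\neq0$ and $SE=0$. Since $T_\nu S=0$,

$$\tau=\min_\nu\max_{\rho\in\mathcal D}\operatorname{tr}(\rho T_\nu).$$

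The function is bilinear, and both sets are compact and convex. By the minimax theorem, some $\rho\in\mathcal D$ satisfies $\operatorname{tr}(\rho T_\nu)\ge1$ for all couplings $\nu$. Put $V_0=\rho^{1/2}$ and $c(s)=\|V_0E_sU\|^2$. Then

$$\|V_0\|=1,\qquad V_0M=0,\qquad \min_\nu\mathbb E_\nu\,c(s)\ge1 .$$

In particular, $V_0E\ne0$. The last minimum is a finite linear program. By duality, there are real numbers $\varphi_1,\dots,\varphi_N$ with

$$\sum_k\varphi_{s_k}\le c(s)\ \text{ for all }s,\qquad \sum_k\frac1{N_k}\sum_{i\in\mathcal C_k}\varphi_i\ge1. \tag{13}$$

Let $h_i$ be the columns of $H$. Define

$$\ell(a,k)=-\frac1{\pi_k}\max\{\varphi_i: i\in\mathcal C_k,\ V_0h_i=a\},$$

with $\ell(a,k)=+\infty$ if there is no such $i$. Only finitely many values of $VH$ have finite loss, and each feasible value has a minimum-norm preimage. So a global minimizer exists. The second inequality in (13) gives $\mathcal L_1(V_0)\le0$.

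Now let $V$ satisfy DNC1 and have finite loss. For each class, choose $s_k$ attaining the maximum in the definition of $\ell$ at the common output of that class. Then $VM=V_0H_s=V_0E_s$, and

$$\mathcal L_1(V)=\|V\|^2-\sum_k\varphi_{s_k}\ge\|VMU\|^2-\sum_k\varphi_{s_k}=c(s)-\sum_k\varphi_{s_k}\ge0 .$$

So if some global minimizer satisfies DNC1, then $V_0$ is a global minimizer too. In either case there is a global minimizer that violates DNC1. ∎

### C.2 Proof of Theorem 4.2

Since $Z^{p-1}$ has full column rank, $A^p$ can be given any value, and the parameters of layer $p$ carry no weight decay. In the feedforward case, every matrix with entries in $\sigma_p(\mathbb R)$ is therefore a possible $Z^p$. In the residual case, every matrix is. So Lemma A.1 applies.

Under the independent coupling,

$$\mathbb E\sum_k\pi_k\|z^p_{s_k}\|^2=\frac1N\|Z^p\|^2,\qquad 
\mathbb E\Big\|\sum_k\pi_kz^p_{s_k}\Big\|^2=\|\bar z^p\|^2+\sum_k\pi_k^2\,\mathrm{Var}_k(Z^p). \tag{14}$$

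By (14) and Lemma A.1, $\mathbb E\,\mathcal J(\widehat\Theta^s)$ is at most the right side of (10). Some selection does at least as well as the average, and we take $\widehat\Theta=\widehat\Theta^s$ for that selection.

The three consequences follow from $\mathcal J(\widehat\Theta)\ge\inf\mathcal J$ and $\pi_k^2\ge\pi_k\min_m\pi_m$. ∎

### C.3 Proof of Theorem 4.3

Since $\alpha=0$, Lemma A.1 and (14) give $\mathbb E\,\mathcal J(\Theta^s)=\mathcal J(\Theta)=\min\mathcal J$ for the unpruned networks. The independent coupling gives positive mass to every selection. Hence every $\Theta^s$ is a global minimizer, and all of them share the parameters after layer $p$.

Fix $i,j\in\mathcal C_k$. Take selections $s,s'$ that agree outside class $k$, with $s_k=i$ and $s'_k=j$. Write $h=z_i^p$, $h'=z_j^p$ and $W=W_{p+1}$.

**Collapse up to sign.** Suppose that $\sigma_p(\mathbb R)$ is open. For any square matrix $B$ and small $t$, we may multiply the layer-$p$ features of $\Theta^s$ by $e^{tB}$ and replace $W$ with $We^{-tB}$. The output is unchanged. The derivative of the penalties at $t=0$ must therefore vanish, which gives the standard balance identity (cf. Zhu et al., 2021)

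$$\mu\sum_m\pi_m\,z^p_{s_m}(z^p_{s_m})^\top=\lambda W^\top W. \tag{15}$$

Subtracting the same identity for $s'$ gives $hh^\top=h'h'^\top$. So $h'=\pm h$.

**Case (a).** Diagonal matrices $B$ preserve nonnegativity of the features, so the diagonal part of (15) holds. The entries of $h$ and $h'$ thus have equal squares. They are nonnegative, so $h=h'$.

**Case (b).** For a vector $y$ and small $t$, add $ty$ to all layer-$p$ features and replace $b_{p+1}$ with $b_{p+1}-tWy$. The output is unchanged, so

$$\mu\sum_m\pi_mz^p_{s_m}=\lambda W^\top b_{p+1}.$$

Subtracting the identity for $s'$ gives $h=h'$.

**Case (c), convex loss.** Suppose for contradiction that $h'=-h\ne0$. Restrict $\mathcal J$ to collapsed networks. It is then a differentiable function of the $K$ class features at layer $p$ and of $W_{p+1},\dots,W_L$, on an open set. Both $\Theta^s$ and $\Theta^{s'}$ are stationary points.

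For $\Theta^s$, let $z^l$ be the feature of class $k$ at layer $l$. Let $g^l$ be the gradient of the data term with respect to the pre-activation of that class. Define $z'^l$ and $g'^l$ in the same way for $\Theta^{s'}$. In the stationarity equation for $W_l$, the weight decay and the other classes contribute equally to both networks. Hence

$$g^l(z^{l-1})^\top=g'^l(z'^{l-1})^\top,\qquad p<l\le L. \tag{16}$$

Stationarity in $h$ gives $W^\top g^{p+1}=-2\mu\pi_kh\ne0$. By the chain rule, $g^{p+1}$ is a linear image of each $g^l$, so all $g^l$ are nonzero. The same holds for the $g'^l$. By (16), for $p\le l<L$ the vectors $z^l$ and $z'^l$ are either both zero or nonzero multiples of each other.

We claim that $z'^l=c_lz^l$ with $c_l<0$, for $p\le l<L$. This holds for $l=p$. If it holds for $l-1$, the pre-activations at layer $l$ are negative multiples of each other. The sign assumption on $\sigma_l$, which by continuity also gives $\sigma_l(0)=0$, then implies

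$$\langle z^l,z'^l\rangle\le0. \tag{17}$$

So the multiple at layer $l$ is negative, unless both vectors vanish, in which case we take $c_l=-1$. This proves the claim.

Since $\sigma_L$ is the identity, the outputs are negative multiples of each other, and $0$ lies on the segment between $z^L$ and $z'^L$. The two networks have the same objective and $\|h\|=\|h'\|$, so $\ell(z^L,k)=\ell(z'^L,k)$. By convexity, $\ell(0,k)\le\ell(z^L,k)$.

Now replace $h$ by $0$ in $\Theta^s$. Class $k$ has output $0$, so the loss does not increase, and the feature penalty strictly decreases. This contradicts minimality.

**Case (c), interpolation.** Put $G=Z_s^{L-1}$ and $G'=Z^{L-1}_{s'}$. From $W_LG=W_LG'=\beta I_K$, both have rank $K$. By optimality, $W_L$ is the minimum-norm solution of both equations. So $\beta G^+=W_L=\beta G'^+$, and hence $G=G'$. If $L=p+1$, we are done.

Otherwise, suppose again that $h'=-h\neq0$. Eliminate $W_L$, and use as data term

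$$\lambda\|\beta G^+\|^2=\lambda\beta^2\operatorname{tr}\big((G^\top G)^{-1}\big),$$

which is smooth near $G$. Both networks are stationary for this reduced objective. Since $G=G'$, the classes other than $k$ again contribute equally to the two gradients. So (16) holds for $p<l\le L-1$, with nonzero $g^l$ and $g'^l$.

The induction above gives $c_{L-2}<0$, and then (17) holds for $l=L-1$. But $z^{L-1}=z'^{L-1}$, so $z^{L-1}=0$. This contradicts $\operatorname{rank}G=K$. ∎

## D Proofs for Section 5

### D.1 Proof of Corollary 5.1

Put $\varepsilon=\sqrt{N/d}\le1/50$ and $M_*=[m_1,\dots,m_K]$. After an orthogonal change of basis within each class, the class means and deviations of $X$ are

$$M_X=M_*+\frac{\omega}{\sqrt n}\,\Gamma',\qquad E_X=\omega\,\Gamma O .$$

Here $\Gamma'\in\mathbb R^{d\times K}$ and $\Gamma\in\mathbb R^{d\times(N-K)}$ are independent standard Gaussian matrices, and $O$ has orthonormal rows.

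Let $R$ be the projector onto the column space of $M_*$, which has dimension $K$ because $\gamma>0$. Let the columns of $Q$ be an orthonormal basis of the column space of $M_X$. Then $Q$ is independent of $\Gamma$. By Lemma A.3 with $t=\sqrt N$, the following five bounds hold with probability at least $1-5e^{-N/2}$:

$$\|\Gamma\|_2\le\sqrt d\,(1+2\varepsilon),\qquad s_{\min}(\Gamma)\ge\sqrt d\,(1-2\varepsilon),\qquad \|Q^\top\Gamma\|_2\le2.5\sqrt N,$$

$$\|R\Gamma'\|_2\le3\sqrt N,\qquad s_{\min}\big((I-R)\Gamma'\big)\ge\sqrt d\,(1-3\varepsilon).$$

We work on this event. A bias appends a row of ones to $M_X$ and a zero row to $E_X$. This leaves $\|PMy\|$ and $\|E\|_2$ unchanged, and it can only increase $\|My\|$. The estimates below therefore hold with or without a bias.

**Tilt.** The projection of $Q$ onto the column space of $\Gamma$ has norm at most $\|Q^\top\Gamma\|_2/s_{\min}(\Gamma)$. So Lemma A.2 applies with $\theta=2.5\varepsilon/(1-2\varepsilon)\le2.7\varepsilon$. It gives $\eta\le3\varepsilon$.

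**Noise ratio.** For a unit vector $y$, split $M_Xy$ along $R$ and $I-R$, and use $\|a+b\|^2\ge\frac12\|a\|^2-\|b\|^2$. This gives

$$\|My\|^2\ge\frac12\|M_*y\|^2+\frac{\omega^2}n\big(d(1-3\varepsilon)^2-9N\big)\ge\frac{\omega^2d}n\Big(1+\frac\gamma2-6\varepsilon\Big).$$

Since $\sum_k\Sigma_k=EE^\top/n$, inequality (3) and Lemma A.2 yield

$$\tau\le\frac{\|U\|_2^2\|E\|_2^2}{n}\le\frac{(1+2\varepsilon)^2}{(1-\theta^2)(1+\gamma/2-6\varepsilon)}\le\frac{1+5\varepsilon}{1+\gamma/2-6\varepsilon}\le\frac{1+0.1\gamma}{1+0.38\gamma}\le1-\frac\gamma5. \tag{18}$$

**Conclusion.** Let $u,v$ be as in Appendix B. At a global minimizer, (5) gives

$$v^2+\sum_{l\ge2}d_K(W_l)^2\le\frac{4\eta^2}{(1-\tau)^2}\|V\|^2\le\frac{900\varepsilon^2}{\gamma^2}\|V\|^2 .$$

Together with (6), this is the first claim.

It also gives $v\le0.6\|V\|$, so $u\ge0.8\|V\|$ and $u-\eta v\ge\frac34\|V\|$. By (18) and (11),

$$\|VE\|\le v\|E\|_2\le\frac{\sqrt n\,v}{\|U\|_2},\qquad \|VMY\|=\sqrt n\,\|VM\|\ge\frac{\sqrt n\,(u-\eta v)}{\|U\|_2}.$$

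Hence $\|VE\|\le40(\varepsilon/\gamma)\|VMY\|$. Squaring and dividing by $N$ gives the second claim. ∎

### D.2 Proof of Proposition 5.3

Take $K=1$ and the two points $x_\pm=(1,\eta\pm a)^\top$, with no bias. Then $U=(1,0)$ and $M=(1,\eta)^\top$. So the tilt is $\eta$, and $\tau=\mathrm{WCSS}(X)=a^2$.

Let $V_0=[w_1,w_2]$, with $w_1=(1,0)^\top$ and $w_2=\frac\eta2(1,1)^\top$. Take one linear layer, and let the loss be $0$ on $\{V_0x_+,V_0x_-\}$ and $+\infty$ elsewhere. Since $X$ is invertible, exactly four matrices have finite loss:

$$V_0,\qquad [\,w_1+2\eta w_2,\,-w_2\,],\qquad [\,w_1+(\eta\pm a)w_2,\,0\,].$$

We have $\|V_0\|^2=1+\eta^2/2$. The second matrix has a larger norm because $\langle w_1,w_2\rangle>0$. The last two have squared norm at least $1+\eta(\eta-a)\ge1+3\eta^2/4$. So $V_0$ is the unique global minimizer, and

$$d_1(V_0)=\frac{|\det V_0|}{\|V_0\|_2}\ge\frac{\eta}{2\|V_0\|}\ge\frac\eta3\,\|V_0\|. \qquad ∎$$
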